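# Nonlinear Feedback Can Beat the Optimal Linear $\ell_1$ Controller by a Factor Proportional to the Plant Order

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how much peak-to-peak performance is lost by restricting the discrete-time $\ell_1$ problem to linear controllers. For every even $n$ we construct a plant of order $n$, with scalar disturbance, control, and regulated output, on which a static piecewise linear state feedback has $\ell_\infty$ gain at most 800, while every stabilizing linear time-invariant controller has gain at least $(n-2)/3$. This growth rate is sharp. Under the standard rank assumptions, the optimal linear cost of a multiblock output feedback problem is at most $C(n+1)$ times the cost of any causal controller that tolerates sufficiently small process and sensor noise. Here $C$ depends only on the numbers of disturbances and regulated outputs. For state feedback without direct disturbance feedthrough, the factor is at most $\sqrt{2\pi}\,n$ for any number of channels.**

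***Index Terms*— $\ell_1$ control, multiblock problems, nonlinear control, optimal control, performance limitations.**

## I. Introduction

The $\ell_1$ problem asks for the smallest peak error that feedback can guarantee against persistent bounded disturbances [2], [3]. For linear time-invariant (LTI) controllers it can be solved to any accuracy. Delay augmentation [4] and the quadratic programming method of Elia and Dahleh [1] provide converging bounds in the multiblock case, the latter by combining an $\mathcal H_2$ design with a finite convex program. The lower bounds of these methods concern linear controllers. We ask how far they can be from the limit of all feedback. Earlier work on this question is of three kinds.

The first gives conditions under which nothing is lost. For the $\ell_2$ gain, nonlinear time-varying controllers are no better than LTI ones [5]. For the $\ell_\infty$ gain, the same holds for linear time-varying controllers [6] and for nonlinear controllers that can be linearized at the origin [7].

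The second is the example of Stoorvogel [8], in which a nonlinear controller has strictly smaller $\ell_\infty$ gain than every linear one. This is the closest earlier result.

The third constructs nonlinear controllers from invariant sets [9], [10] or set-valued observers [11]. We know of no earlier determination of how much such controllers can gain as a function of the plant order $n$. For a memoryless plant with measured disturbance, the question concerns linear liftings between normed spaces, where the loss grows as the square root of the dimension [12]. This suggests the rate $\sqrt n$.

We show that the rate is $n$, and that it already occurs in the single-input/single-output (SISO) case. Theorem 3.1 gives plants on which the nonlinear cost stays bounded while the linear cost grows linearly. Theorem 4.1 gives a matching upper bound for the multiblock problems of [1], with a constant that depends on the numbers of channels. It applies to every causal controller whose guarantee survives sufficiently small noise. Theorem 4.2 gives explicit constants for state feedback and full information. The gap also occurs in the SISO weighted sensitivity problem (Corollary 4.2).

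The construction places the nonminimum-phase zeros at widely separated points of a spiral that approaches $\lambda=i$, and prescribes interpolation values of alternating sign. An $\ell_1$ transfer function has bounded variation along the spiral, so a linear controller pays for every zero. On the other hand, a real signal near the frequency $\pi/2$ has two quadrature components and acts as a complex signal. The mean of $|F+pe^{i\theta}|$ over $\theta$ exceeds $|F|$ by an amount quadratic in small $p$. A nonlinear controller can use this surplus to absorb the disturbance at each time scale, and the costs telescope.

The surplus is known as complex uniform convexity [13]. Our use of it is modeled on Bourgain's inequality for analytic martingales [14] and was suggested by the Fefferman–Stein decomposition of BMO [15]. The new step is to obtain from it a convex storage function, and hence a causal controller, with two states per time scale. The upper bounds pass through weighted $\mathcal H_2$ problems and use classical tools, credited where they appear.

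Section II states the problem. Section III constructs the plants and their controllers, and Section IV proves the upper bounds. Section V gives two elementary examples, and Section VI concludes. Two longer proofs are in the Appendix.

## II. Notation and Problem Setup

The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. Signals are defined for $t\ge0$, and $\|w\|_\infty=\sup_{t,j}|w_j(t)|$. For an impulse response $\Phi$ with rows $\Phi_i$, write

$$\hat\Phi(\lambda)=\sum_{t\ge0}\Phi(t)\lambda^t,\qquad \|\Phi_i\|_1=\sum_{j,t}|\Phi_{ij}(t)|,\qquad \|\Phi\|_1=\max_i\|\Phi_i\|_1 .$$

For $|a|<1$, $P_a$ is the probability measure $\frac{1-|a|^2}{|e^{i\theta}-a|^2}\frac{d\theta}{2\pi}$ on the unit circle.

The plant is

$$\begin{aligned}
x(t+1)&=Ax(t)+B_1w(t)+B_2u(t)+v_1(t),\qquad x(0)=0,\\
z(t)&=C_1x(t)+D_{11}w(t)+D_{12}u(t),\\
y(t)&=C_2x(t)+D_{21}w(t)+v_2(t).
\end{aligned}\tag{1}$$

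Its order is $n=\dim x$, and the other dimensions are $n_w,n_u,n_z,n_y$. The noises $v_1,v_2$ are zero unless stated otherwise. *State feedback* means $y=x$, and *full information* means $y=(x,w)$.

*Assumption 2.1:* $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.

The plant is *regular* if, in addition, $D_{12}$ has full column rank, $D_{21}$ has full row rank, and

$$\begin{bmatrix}A-\zeta I&B_2\\C_1&D_{12}\end{bmatrix},\qquad \begin{bmatrix}A-\zeta I&B_1\\C_2&D_{21}\end{bmatrix}$$

have full column and full row rank, respectively, for $|\zeta|=1$. All plants considered in [1] are regular.

Choose $K,L$ with $A+B_2K$ and $A-LC_2$ stable, and set

$$\hat x(t+1)=A\hat x(t)+B_2u(t)+Le(t),\qquad e=y-C_2\hat x,\qquad u=K\hat x-q,\tag{2}$$

with $\hat x(0)=0$. Then $z=Hw-Uq$ and $e=Vw$, where $H,U,V$ are stable and rational. For a regular plant, $\hat U$ has full column rank and $\hat V$ has full row rank on the circle. The optimal cost over stabilizing LTI controllers is

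$$\mu^o=\inf_{Q\in\ell_1}\|H-UQV\|_1 .\tag{3}$$

A *causal controller* is any sequence of Borel maps $(y(0),\dots,y(t))\mapsto u(t)$.

*Definition 2.1:* A level $\gamma$ is *achievable* if there are a causal controller and $\epsilon>0$ such that, over all inputs with $\|w\|_\infty\le1$ and $\|v_1\|_\infty,\|v_2\|_\infty\le\epsilon$, the signals $x,u$ are uniformly bounded and $\|z\|_\infty\le\gamma$. The infimum of the achievable levels is $\nu^o$.

Stabilizing LTI controllers have finite gain from the noises, so $\nu^o\le\mu^o$.

*Remark 2.1:* The noises play the role of internal stability. Let $z=w-u$ and $y(t)=w(t)-2w(t-1)$. Every closed loop in (3) has $\hat\Phi(1/2)=1$, so $\mu^o\ge1$. Without noise, the unstable recursion $u(t)=y(t)+2u(t-1)$ gives $z=0$. Definition 2.1 excludes such cancellations.

## III. Plants with a Gap of Order $n$

*Theorem 3.1:* For every even $n\ge2$ there is a stable plant of order $n$, with scalar $w,u,z$ and $D_{11}=0$, that has the following properties.

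P1) Every stabilizing LTI controller, even with full information, gives $\|\Phi\|_1\ge(n-2)/3$.

P2) Some continuous, piecewise linear, static state feedback is globally exponentially stabilizing and gives $\|z\|_\infty\le800\|w\|_\infty$ for all $w$.

P3) We have $\nu^o\le800$ for each of the measurements $y=x$, $y=(x,w)$, and $y=w$. With $y=w$ the plant is regular.

### A. The Plant

Let $n=2m$, $b=10^5m$, and $s=\ln2-i\pi/2$. For $j=1,\dots,m$ put

$$N_j=b^{\,m+1-j},\qquad \theta_j=e^{-s/N_j},\qquad \lambda_j=i\theta_j .$$

Thus $|\lambda_j|<1$ and $\theta_j^{N_j}=i/2$. Since $|s|<2$, and $|e^{-\zeta}-1|\le|\zeta|$ when $\operatorname{Re}\zeta\ge0$,

$$|\theta_j-1|\le 2/b,\qquad |\theta_l^{kN_j}-1|\le6\,b^{\,l-j}\quad(l<j,\ 0\le k\le3).\tag{4}$$

Let $\Theta=\operatorname{diag}(\theta_j)$, $\Lambda=i\Theta$, $\mathbf 1=(1,\dots,1)^T$, and $g_j=(-1)^j$. Regard $\mathbb C^m$ as $\mathbb R^n$. The plant is

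$$x(t+1)=\Lambda^{-1}\big(x(t)+z(t)\mathbf 1\big)+g\,w(t),\qquad z(t)=K_0x(t)+u(t),\tag{5}$$

with real $w,u,z$. The real linear functional $K_0$ is chosen to make (5) stable. This is possible because the $2m$ numbers $\lambda_j,\bar\lambda_j$ are distinct, so the first equation is controllable from $z$.

The eigenvalues of $A-B_2D_{12}^{-1}C_1$ are the $\lambda_j^{-1}$ and their conjugates. None is on the unit circle. Since $A$ is stable, the plant with $y=w$ is regular.

### B. The Cost of Linear Controllers

*Proof of P1):* Apply a unit impulse $w$. By (5),

$$\lambda_j^{t+1}x_j(t+1)-\lambda_j^tx_j(t)=\lambda_j^tz(t)+\lambda_j^{t+1}g_jw(t).$$

The state is bounded, so summing over $t$ gives $\hat\Phi(\lambda_j)=-\lambda_jg_j$.

The points $\lambda_j$ lie in order on the curve $ie^{-s\tau}$, $\tau\ge0$. Hence, for $t\ge1$,

$$\sum_{j<m}|\lambda_{j+1}^t-\lambda_j^t|\le\int_0^\infty t|s|\,2^{-t\tau}\,d\tau=\frac{|s|}{\ln2}<\frac52 .$$

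For $t=0$ the sum is zero. Using (4), we obtain

$$1.9(m-1)\le\sum_{j<m}|\lambda_{j+1}+\lambda_j|=\sum_{j<m}|\hat\Phi(\lambda_{j+1})-\hat\Phi(\lambda_j)|\le\frac52\|\Phi\|_1 .$$

This implies P1). □

### C. A Dissipation Inequality

For $\alpha,\beta\ge0$ let $\psi(\alpha,\beta)=\sqrt{\alpha^2+\beta^2}-\alpha$. Away from the origin, $\psi=\beta^2/(\sqrt{\alpha^2+\beta^2}+\alpha)$. Hence $\psi$ is nonincreasing in $\alpha$, and

$$\psi(8\alpha,\beta)\ge\tfrac18\psi(\alpha,\beta),\qquad \psi(\alpha,\sqrt3\beta)\le3\psi(\alpha,\beta).\tag{6}$$

Let $\omega_k=2^k/15$ for $k=0,1,2,3$. Then

$$\sum_k\omega_k=1,\qquad \sum_k\omega_k(i/2)^k=0.\tag{7}$$

The next lemma is the form of complex convexity that we need.

*Lemma 3.1:* For all $F,p\in\mathbb C$,

$$\sum_{k=0}^3\omega_k\,|F+(i/2)^kp|\ge|F|+\tfrac1{60}\psi(|F|,|p|).$$

*Proof:* After a rotation we may assume $F\ge0$. For $\alpha\ge0$,

$$|\alpha+p|+|\alpha-p|=|\alpha+p|+|\alpha-\bar p|\ge2\sqrt{\alpha^2+(\operatorname{Im}p)^2}.$$

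Add the same inequality for $ip$. Concavity of the square root then gives

$$\sum_k|\alpha+i^kp|\ge2\alpha+2\sqrt{\alpha^2+|p|^2}=4\alpha+2\psi(\alpha,|p|).$$

Also $|2^kF+i^kp|\ge|8F+i^kp|-(8-2^k)F$. Taking $\alpha=8F$ and using (6),

$$\sum_k|2^kF+i^kp|\ge15F+2\psi(8F,|p|)\ge15F+\tfrac14\psi(F,|p|).$$

Divide by 15. □

For $p\in\mathbb C^m$ write $F(p)=\sum_jp_j$ and $G(p)=\sum_jg_jp_j$.

*Lemma 3.2:* There is a seminorm $h$ on the real vector space $\mathbb C^m$ such that

$$h(p)+|G(p)|+\tfrac13|p|\le h(\Lambda p)+800\,|\operatorname{Re}F(p)|\qquad\text{for all }p.\tag{8}$$

*Proof:* Let $\eta_j=(1,g_j,\mathbf e_j)\in\mathbb C^{m+2}$, where $\mathbf e_j$ is the $j$th unit vector. Thus $|\eta_j|=\sqrt3$. Define

$$F_j=\sum_{l\le j}p_l,\qquad Y_j=\sum_{l\le j}p_l\eta_l ,$$

with $F_0=0$ and $Y_0=0$. Then $|Y_j|\ge|F_j|$ and $Y_m=(F(p),G(p),p)$. For $j=1,\dots,m$ define the seminorms

$$f_j(p)=360\,|F_j|+|Y_{j-1}-p_j\eta_j|,\qquad h_j(p)=\sum_{k=0}^3\omega_k\sum_{0\le t<kN_j}f_j(\Theta^tp).$$

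Both are unchanged when $p$ is multiplied by $i$. Therefore

$$h_j(\Lambda p)-h_j(p)=\sum_k\omega_kf_j(\Theta^{kN_j}p)-f_j(p).\tag{9}$$

The function $f_j$ depends only on the first $j$ coordinates and is 362-Lipschitz in each. The $j$th coordinate of $\Theta^{kN_j}p$ is $(i/2)^kp_j$. By (4), replacing its earlier coordinates by $p_1,\dots,p_{j-1}$ changes $f_j$ by at most

$$\delta_j=2172\sum_{l<j}b^{\,l-j}|p_l| .$$

Put $\psi_j=\psi(|F_{j-1}|,|p_j|)$. Apply Lemma 3.1 to the first term of $f_j$, and apply (7) and convexity to the second. This gives

$$\sum_k\omega_kf_j(\Theta^{kN_j}p)\ge360|F_{j-1}|+6\psi_j+|Y_{j-1}|-\delta_j.\tag{10}$$

The parallelogram law, the bound $|Y_{j-1}|\ge|F_{j-1}|$, and (6) give

$$|Y_j|+|Y_{j-1}-p_j\eta_j|\le2\sqrt{|Y_{j-1}|^2+3|p_j|^2}\le2|Y_{j-1}|+6\psi_j.\tag{11}$$

When (9)–(11) are combined, the terms $6\psi_j$ cancel:

$$h_j(\Lambda p)-h_j(p)\ge\big(|Y_j|-|Y_{j-1}|\big)-360\big(|F_j|-|F_{j-1}|\big)-\delta_j.\tag{12}$$

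One more seminorm accounts for the fact that the control is real. Let $h_0(p)=360|\operatorname{Re}F(p)|$. Then $h_0(\Lambda p)=360|\operatorname{Im}F(\Theta p)|$. By (4) and $|\operatorname{Im}F|\ge|F|-|\operatorname{Re}F|$,

$$h_0(\Lambda p)-h_0(p)\ge360|F(p)|-720|\operatorname{Re}F(p)|-\delta_0,\qquad \delta_0=\frac{720}b\sum_l|p_l|.\tag{13}$$

The errors satisfy

$$\sum_{j=0}^m\delta_j\le\frac{4344+720}{b}\sum_l|p_l|\le0.06|p|.$$

Add (13) to the telescoping sum of (12), and use $|Y_m|\ge0.9|G(p)|+0.4|p|$. We obtain

$$\sum_{j=0}^m\big(h_j(\Lambda p)-h_j(p)\big)\ge0.9|G(p)|+0.34|p|-720|\operatorname{Re}F(p)| .$$

Thus $h=\frac{10}{9}\sum_{j=0}^mh_j$ satisfies (8). □

### D. The Nonlinear Controller

Inequality (8) is the support function form of a controlled invariance condition of the kind used in [9], [10]. We pass to a feedback law by vertex interpolation [16].

*Proof of P2) and P3):* Let

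$$\Omega_0=\{x:\operatorname{Re}p^Tx\le h(p)\text{ for all }p\}.$$

This compact, convex, symmetric set has support function $h$. Let $\Omega_1=\Omega_0+[-1,1]g$, and let $\mathcal B$ be the Euclidean unit ball. Comparing support functions, (8) implies

$$\Omega_1+\tfrac13\mathcal B\subset\Lambda\Omega_0+[-800,800]\mathbf 1 .\tag{14}$$

Choose a symmetric polytope $\Omega$ with $\Omega_1+\frac14\mathcal B\subset\Omega\subset\Omega_1+\frac13\mathcal B$. Let $\|\cdot\|_\Omega$ be the norm with unit ball $\Omega$. There is $\alpha<1$ with $\Omega_1\subset\alpha\Omega$.

By (14), each vertex $x$ of $\Omega$ has a value $\kappa(x)\in[-800,800]$ with $\Lambda^{-1}(x+\kappa(x)\mathbf 1)\in\Omega_0$. Triangulate the boundary of $\Omega$ without new vertices, and extend $\kappa$ linearly to the cone over each simplex. The result is piecewise linear and globally Lipschitz. By convexity, for all $x$,

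$$|\kappa(x)|\le800\|x\|_\Omega,\qquad \Lambda^{-1}(x+\kappa(x)\mathbf 1)\in\|x\|_\Omega\,\Omega_0 .$$

Use $u=\kappa(x)-K_0x$, so that $z=\kappa(x)$. Then

$$\|x(t+1)\|_\Omega\le\alpha\max\{\|x(t)\|_\Omega,\ |w(t)|\}.\tag{15}$$

This proves P2).

Noises of size $\epsilon$ add $O(\epsilon)$ to $z$ and to the right side of (15). For small $\epsilon$ the state remains in $\Omega$, so $\nu^o\le800$ for $y=x$ and for $y=(x,w)$. For $y=w$, let the controller simulate the noise-free loop with $y$ as its disturbance and apply the resulting $u$. Since the plant is stable, the true and simulated states differ by $O(\epsilon)$. This proves P3). □

## IV. Upper Bounds on the Gap

In this section we extract from a nonlinear controller a family of weighted $\mathcal H_2$ bounds, combine them into an $\mathcal H_\infty$ bound, and return to the $\ell_1$ norm. Only the last step involves the plant order. It uses the Hankel argument of Boyd and Doyle [17] in the following form.

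*Fact 4.1:* If $\Psi$ is stable with McMillan degree at most $k$, then $\sum_{t\ge1}\|\Psi(t)\|_F\le2k\|\hat\Psi\|_{\mathcal H_\infty}$.

Indeed, the Hankel matrices $[\Psi(j+l+1)]_{j,l\ge0}$ and $[\Psi(j+l+2)]_{j,l\ge0}$ each have trace norm at most $k\|\hat\Psi\|_{\mathcal H_\infty}$. Every $\Psi(t)$ with $t\ge1$ is a diagonal block of one of them. The trace norms of the diagonal blocks sum to at most the trace norm of the matrix.

### A. Output Feedback

*Theorem 4.1:* For every regular plant,

$$\mu^o\le C\,(n+1)\,\nu^o,$$

where $C$ depends only on $n_w$ and $n_z$.

We need two published results and one lemma.

*Fact 4.2 (Nehari [18], Bonsall [19]):* There is an absolute constant $C_0$ such that every continuous scalar function $\varphi$ on the circle satisfies

$$\inf_{\chi\text{ polynomial}}\ \max_{|\lambda|=1}|\varphi-\chi|\ \le\ C_0\sup_{|a|<1}\ \inf_{\chi\in\mathcal H_2}\Big(\int|\varphi-\chi|^2dP_a\Big)^{1/2}.$$

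The left side is the norm of the Hankel operator with symbol $\varphi$; Fejér means allow the restriction to polynomials. The inner infimum on the right is the norm of that operator applied to the normalized reproducing kernel at $a$.

*Fact 4.3 [20]:* If a finite-dimensional stabilizing LTI controller for (1) gives $\|\hat\Phi\|_{\mathcal H_\infty}<\beta$, then so does one of order at most $n$.

*Lemma 4.1:* Let $\gamma$ be achievable. For every $|a|<1$ there is $Q$ with $\hat Q\in\mathcal H_2$ such that each row of $\Phi=H-UQV$ satisfies

$$\int|\hat\Phi_i|^2dP_a\le(13\pi\gamma)^2 .$$

*Proof:* See Appendix A. □

*Proof of Theorem 4.1:* Let $\gamma>\nu^o$ and $\beta=13\pi\sqrt{n_z}\,\gamma$. By regularity there are real rational inner–outer factorizations $U=U_{\rm in}U_o$ and $V=V_oV_{\rm in}$ [21]. Here $U_o,V_o$ are stable with stable inverses, and $\hat U_{\rm in}^*\hat U_{\rm in}=I$ and $\hat V_{\rm in}\hat V_{\rm in}^*=I$ on the circle. Put

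$$R=\hat U_{\rm in}^*\hat H\hat V_{\rm in}^*,\qquad R_\perp=\hat H-\hat U_{\rm in}R\hat V_{\rm in},\qquad Q'=U_oQV_o .$$

On the circle,

$$\hat\Phi=R_\perp+\hat U_{\rm in}(R-\hat Q')\hat V_{\rm in},\qquad \|\hat\Phi\|_F^2=\|R_\perp\|_F^2+\|R-\hat Q'\|_F^2 .$$

Lemma 4.1 therefore gives, for every $a$,

$$\int\|R_\perp\|_F^2\,dP_a\le\beta^2,\qquad \inf_{\hat Q'\in\mathcal H_2}\int\|R-\hat Q'\|_F^2\,dP_a\le\beta^2 .$$

Letting $a$ approach the circle shows that $\|R_\perp\|_F\le\beta$ everywhere on it. Fact 4.2, applied to each entry of $R$, gives a polynomial $\hat Q'$ with $\|R-\hat Q'\|_F<2C_0\sqrt{n_un_y}\,\beta$ on the circle. Taking real parts of its coefficients preserves this bound.

Since $n_u\le n_z$ and $n_y\le n_w$, some stabilizing rational controller has

$$\|\hat\Phi\|_{\mathcal H_\infty}<\beta':=(1+2C_0\sqrt{n_zn_w})\,\beta .$$

By Fact 4.3 we may take its closed loop to have order at most $2n$. Fact 4.1 then yields

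$$\mu^o\le\sqrt{n_w}\sum_{t\ge0}\|\Phi(t)\|_F\le\sqrt{n_w}\,(\sqrt{n_w}+4n)\,\beta' .$$

Let $\gamma\downarrow\nu^o$. □

### B. State Feedback and Full Information

Here regularity is not needed. Let $r=\operatorname{rank}D_{11}$ for state feedback, and $r=\max_J\operatorname{rank}(D_{11}+D_{12}J)$ for full information.

*Theorem 4.2:* For state feedback and for full information,

$$\mu^o\le\sqrt{\pi/2}\,\big(2n+\sqrt r\big)\,\nu^o .$$

*Lemma 4.2:* Consider either of these measurements. Let $d$ be a probability vector in $\mathbb R^{n_z}$, $D=\operatorname{diag}(d)$, and $\beta>\sqrt{\pi/2}\,\nu^o$. There are a diagonal matrix $E\succ0$ with trace $\beta^2$ and a stabilizing static linear controller such that

$$\|D^{1/2}\hat\Phi E^{-1/2}\|_{\mathcal H_\infty}\le1 .$$

*Proof:* See Appendix B. □

*Proof of Theorem 4.2:* Consider the vectors that dominate $(\|\Phi_i\|_1)_i$ componentwise for some closed loop in (3). They form a convex set disjoint from $\{c:\max_ic_i<\mu^o\}$. Separation gives a probability vector $d$ with $\sum_id_i\|\Phi_i\|_1\ge\mu^o$ for every such closed loop.

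Apply Lemma 4.2 to this $d$ and put $\Psi=D^{1/2}\Phi E^{-1/2}$. By the Cauchy–Schwarz inequality,

$$\mu^o\le\sum_t\sum_{i,j}\sqrt{d_iE_{jj}}\,|\Psi_{ij}(t)|\le\beta\sum_t\|\Psi(t)\|_F\le\beta\,(\sqrt r+2n).$$

The last step uses Fact 4.1 and the fact that $\Psi(0)$ is a contraction of rank at most $r$. Let $\beta\downarrow\sqrt{\pi/2}\,\nu^o$. □

### C. Consequences

*Corollary 4.1:* Let $n\ge4$. In each class below, the supremum of $\mu^o/\nu^o$ over plants of order at most $n$ with $\nu^o>0$ is at least $(n-3)/2400$.

1) For regular plants with $n_w,n_z\le k$, where $k\ge1$ is fixed, the supremum is at most $C_kn$.

2) For state feedback with $D_{11}=0$ and any numbers of channels, it is at most $\sqrt{2\pi}\,n$.

*Proof:* The upper bounds are Theorems 4.1 and 4.2. For the lower bound, use Theorem 3.1 with the largest even order not exceeding $n$. That plant has $\mu^o>0$, and hence $\nu^o>0$ by the upper bounds. □

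*Corollary 4.2:* For every even $n\ge2$ there is a SISO weighted sensitivity problem $y=z=Ww+Pu$ of order at most $n+1$, with $P,W,W^{-1}$ stable and $P$ strictly proper, such that $\nu^o\le1900$ and $\mu^o\ge(n-2)/3$.

*Proof:* Apply Lemma 4.2 with $\beta=1050$ to the plant (5) with state feedback. Write its control as $Kx-q$, where $K$ is the resulting gain. Its output is then $Hw-Uq$, with $H(0)=0$ and $\|\hat H\|_{\mathcal H_\infty}\le1050$. Set $\hat W=1100+\hat H$, which has a stable inverse, and $\hat P=-\lambda\hat U$.

Every linear closed loop of the new problem has the form $1100+H-UQ$ with $Q(0)=0$. Thus P1) gives the bound on $\mu^o$.

The nonlinear controller computes $W^{-1}(y-Pu)=w+O(\epsilon)$, simulates the loop of P2) on this signal, and applies $u(t)=q(t+1)$. This is causal because $q(t+1)$ depends only on the disturbance up to time $t$. It gives $\|z\|_\infty\le1100+800+O(\epsilon)$. □

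## V. Examples

The constants in Theorem 3.1 are not optimized, and they establish a gap only at large orders. A SISO gap can already be seen at order six.

*Example 5.1:* Let $H_0=\lambda+\lambda^2+\lambda^4$ and $U_0=1+\lambda+\dots+\lambda^6$. Take $z=Hw-Uu$ and $y=w$, where

$$\hat H(\lambda)=H_0(\lambda/\rho),\qquad \hat U(\lambda)=U_0(\lambda/\rho),\qquad \rho=0.99 .$$

This plant is regular. For a linear closed loop, sum the coefficients of $\hat\Phi(\rho\lambda)$ over each residue class modulo 7. The result is the indicator of $\{1,2,4\}$ minus a constant $c$. Hence $\mu^o\ge\min_c(3|1-c|+4|c|)=3$.

For the nonlinear controller, multiply all signals by $\rho^t$, so that the plant becomes $(H_0,U_0)$. Split the disturbance into blocks of length 7, and cyclically convolve each block with the indicator of $\{1,2,4\}$. Two distinct translates of this set modulo 7 share exactly one point. So any two entries of the convolution differ by at most four times the peak of the block. Subtract the midpoint of their range, and choose $u$ so that the resulting seven numbers are the output during the next block. The output during the first block is zero.

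This is causal since $U_0(0)=1$. Each block contributes to $H_0\hat w-\hat z$ a shifted polynomial of degree at most 13 that vanishes at the roots of $U_0$. It therefore contributes to $u$ a sequence of bounded length, whose size is at most a constant times the peak of the block. After the scaling is undone, $u$ is bounded and $\|z\|_\infty\le2\rho^{-13}\|w\|_\infty$. The plant is stable, so noise adds $O(\epsilon)$. Thus

$$\nu^o<2.28<3\le\mu^o .$$

The second example is a classical lifting argument. It shows that the term $\sqrt r$ in Theorem 4.2 is also needed.

*Example 5.2:* Let $n=0$ and $y=w\in\mathbb R^r$. Let $u$ linearly parameterize the solutions $f:\{\pm1\}^r\to\mathbb R$ of $\sum_\sigma f(\sigma)\sigma=w$. Let $z$ list all signed sums $\sum_\sigma\pm f(\sigma)$, so that its peak is $\sum_\sigma|f(\sigma)|$.

For $w$ in the unit cube, the choice $f(\sigma)=\prod_j(1+\sigma_jw_j)/2$ has peak one. Clipping a noisy measurement to the cube gives $\nu^o\le1$.

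At time zero, a linear controller has $f=\sum_jw_jf_j$ with $\sum_\sigma|f_j(\sigma)|\ge1$. Averaging over $w\in\{\pm1\}^r$ and using Khintchine's inequality with its sharp constant [22] gives

$$\mu^o\ge\frac1{\sqrt2}\sum_\sigma\Big(\sum_jf_j(\sigma)^2\Big)^{1/2}\ge\sqrt{r/2}.$$

## VI. Conclusion

For regular plants with a bounded number of channels, and for state feedback without disturbance feedthrough, the worst-case ratio between the linear and the unrestricted peak-to-peak optimum grows linearly with the plant order. A lower bound computed by the method of [1] therefore applies to all noise-tolerant causal controllers after division by $C(n+1)$. No factor of smaller order works, even for SISO problems.

Several questions remain. The constants in Corollary 4.1 are far apart. The plants of Section III have zeros very close to the unit circle, and we have not bounded the number of linear pieces in their controllers. We also do not know the best dependence on $n_w$ and $n_z$ in Theorem 4.1.

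## Appendix

### A. Proof of Lemma 4.1

*Step 1: A bounded factorization.* Write $a=\rho e^{i\vartheta}$. We construct real sequences $\varphi_\alpha$, only finitely many of which are nonzero at each time, such that

$$\sum_\alpha\varphi_\alpha(t)\varphi_\alpha(\tau)=\rho^{|t-\tau|}\cos\vartheta(t-\tau),\qquad \sum_\alpha|\varphi_\alpha(t)|\le13 .\tag{16}$$

We use Lévy's midpoint construction. Let $\xi(t)$, $t\ge0$, be the Gaussian Markov sequence with covariance $\rho^{|t-\tau|}$. Let $N\in\{1,2,4,\dots\}$ be minimal with $\rho^N\le1/2$. Orthonormalize first $\xi(0),\xi(N),\xi(2N),\dots$, and then the midpoint values, level by level. Let $\varphi^0_\alpha(t)$ be the coefficients of $\xi(t)$ in the resulting basis. The Markov property gives the following bounds.

- A coarse point $jN\le t$ has a coefficient of size at most $\rho^{t-jN}$. These sum to at most 2.
- The first coarse point after $t$ has a coefficient of size at most 1. Later ones have coefficient zero.
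- Among the midpoints of intervals of length $\ell$, only that of the interval containing $t$ in its interior contributes. Its coefficient is at most the distance of $\xi(t)$ from the span of the coarser values, and hence at most $\sqrt{1-\rho^{2\ell}}$.

Midpoints occur only if $N\ge2$. Then $\rho^{N/2}>1/2$, so $1-\rho^{2\ell}\le2\ell\ln(1/\rho)\le3\ell/N$. The square roots sum over $\ell=N,N/2,\dots,2$ to less than 6. Thus $\sum_\alpha|\varphi_\alpha^0(t)|\le9$. The sequences $\varphi^0_\alpha(t)\cos\vartheta t$ and $\varphi^0_\alpha(t)\sin\vartheta t$ together satisfy (16), since $9\sqrt2<13$.

By (16), all real numbers $\beta_0,\dots,\beta_t$ satisfy

$$\int\Big|\sum_{k=0}^t\beta_k\lambda^k\Big|^2dP_a=\sum_\alpha\Big(\sum_{k=0}^t\beta_k\varphi_\alpha(t-k)\Big)^2.\tag{17}$$

*Step 2: Linearization.* We use the integration by parts behind the van Trees inequality [23]. Let $c$ have density $\cos^2(\pi c/2)$ on $[-1,1]$, and let $\sigma=\pi\tan(\pi c/2)$ be minus the logarithmic derivative of this density. Then $\mathbb E\sigma=0$, $\mathbb E\sigma^2=\pi^2$, and $\mathbb E[c\sigma]=1$.

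If $X$ is a bounded Borel function of finitely many independent copies $c_l$, Bessel's inequality gives

$$\sum_l(\mathbb E[X\sigma_l])^2\le\pi^2\,\mathbb EX^2.\tag{18}$$

If $X$ is constant along lines with direction $\delta$, then

$$\sum_l\delta_l\,\mathbb E[X\sigma_l]=0.\tag{19}$$

To see this, integrate along those lines. The joint density is continuously differentiable and vanishes at the boundary of the cube.

Take independent copies $c_{\alpha j}$ and vectors $c'_\tau\in\mathbb R^{n_y}$ of further copies, with corresponding $\sigma_{\alpha j}$ and $\sigma'_\tau$. Drive a loop that achieves $\gamma$ with

$$w_j(t)=\tfrac1{13}\sum_\alpha\varphi_\alpha(t)c_{\alpha j},\qquad v_2(t)=\epsilon'c'_t,\qquad v_1=Lv_2 .$$

These inputs are allowed by Definition 2.1 when $\epsilon'>0$ is small. In (2) they give

$$e=Vw+v_2,\qquad z=Hw-Uq+H'v_2$$

for a causal linear map $H'$. The signal $q$ is uniformly bounded, because $x$, $u$, and $x-\hat x$ are. By induction on $t$, $q(t)$ is a Borel function of $e(0),\dots,e(t)$.

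Define a causal time-varying linear map $\mathcal Q$ by

$$\mathcal Q(t,\tau)=\mathbb E[q(t)\sigma_\tau'^{\,T}]/\epsilon',\qquad 0\le\tau\le t.$$

By (18), $\sum_\tau\|\mathcal Q(t,\tau)\|_F^2$ is bounded uniformly in $t$.

Consider the direction that increases $c_{\alpha j}$ at unit rate and decreases each $c'_\tau$, $\tau\le t$, at rate $(V\varphi_\alpha\mathbf e_j)(\tau)/(13\epsilon')$. It leaves $e(0),\dots,e(t)$ unchanged. So (19) gives

$$13\,\mathbb E[q(t)\sigma_{\alpha j}]=(\mathcal QV\varphi_\alpha\mathbf e_j)(t).$$

With $\mathcal Z=H-U\mathcal QV$, it follows that $13\,\mathbb E[z(t)\sigma_{\alpha j}]=(\mathcal Z\varphi_\alpha\mathbf e_j)(t)$. Since $|z_i(t)|\le\gamma$, (17) and (18) imply

$$\int\Big|\sum_{k=0}^t\mathcal Z_i(t,t-k)\lambda^k\Big|^2dP_a\le(13\pi\gamma)^2\qquad\text{for all }i,t.\tag{20}$$

*Step 3: Time averaging.* Set kernels to zero at negative times, and let $Q_T(k)=\frac1T\sum_{t<T}\mathcal Q(t,t-k)$. These sequences are bounded in $\ell_2$, so a subsequence converges weakly to some $Q\in\ell_2$. For $t\ge k$,

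$$\mathcal Z(t,t-k)=H(k)-\sum_{k_1+k_2+k_3=k}U(k_1)\,\mathcal Q(t-k_1,t-k_1-k_2)\,V(k_3).$$

The sum is finite. Hence the corresponding averages of $\mathcal Z$ converge coefficientwise to $H-UQV$.

For fixed $a$, the norm in (20) is equivalent to the $\ell_2$ norm of the coefficients. Its closed balls are convex and weakly compact, so the bound passes to the averages and to their limit. □

### B. Proof of Lemma 4.2

In this proof write $u=Kx-q$ with $A+B_2K$ stable, and let $z=Hw-Uq$ be the resulting map. Call $Q$ *allowed* if it has a finite real impulse response and, in the case of state feedback, $Q(0)=0$. Put $\Phi_Q=H-UQ$. Fix an achievable level $\gamma$ with $\sqrt{\pi/2}\,\gamma<\beta$.

*Step 1: Separation.* We claim that some allowed $Q$ and some diagonal $E\succeq0$ with trace $\beta^2$ satisfy

$$E-\hat\Phi_Q^*D\hat\Phi_Q\succ0\quad\text{on the unit circle}.\tag{21}$$

Suppose not. The continuous Hermitian matrix functions that lie below the left side of (21), for some such $Q$ and $E$, form a convex set. It is disjoint from the open cone of positive definite functions. The Hahn–Banach theorem gives a nonzero positive semidefinite matrix measure $S$ with

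$$\int\operatorname{tr}\big(\hat\Phi_Q^*D\hat\Phi_Q\,dS\big)\ge\int\operatorname{tr}(E\,dS)\qquad\text{for all such }Q,E.$$

Averaging $S$ with its conjugate reflection changes neither side. We may thus regard $S$ as the spectral measure of a real, centered, stationary Gaussian process $\xi(t)$, $t\in\mathbb Z$. Normalize its largest component variance to one, and concentrate $E$ on that component. Then

$$\sum_id_i\,\mathbb E\big[(\Phi_Q\xi)_i(0)^2\big]\ge\beta^2\qquad\text{for every allowed }Q.\tag{22}$$

Adding independent white noise preserves (22), so we may assume that every component has variance one.

*Step 2: Linearization.* We use the Gaussian sign argument from the little Grothendieck inequality [24]. Drive a loop that achieves $\gamma$ with $w_j(t)=\operatorname{sgn}\xi_j(t)$, $t\ge0$, and no noise. Then $q$ is uniformly bounded.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the closed linear span of the $\xi_j(t)$. Let $\mathcal T$ be the unitary shift of this span, $\mathcal T\xi(t)=\xi(t+1)$. The projection of a function of finitely many $\xi_j(t)$ lies in their span, because a Gaussian element orthogonal to them is independent of them. In particular, $\Pi w(t)=\sqrt{2/\pi}\,\xi(t)$. Put

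$$\tilde q(t)=\sqrt{\pi/2}\,\mathcal T^{-t}\Pi q(t),\qquad \tilde z(t)=\sqrt{\pi/2}\,\mathcal T^{-t}\Pi z(t).$$

The $\tilde q(t)$ are uniformly bounded in $L^2$, $\|\tilde z_i(t)\|_{L^2}\le\sqrt{\pi/2}\,\gamma$, and

$$\tilde z(t)=\sum_{k=0}^t\big(H(k)\xi(-k)-U(k)\mathcal T^{-k}\tilde q(t-k)\big).$$

By causality, $\frac1N\sum_{t<N}\tilde q(t)=(Q_N\xi)(0)$ for an allowed $Q_N$. Set $\tilde q=0$ at negative times. Delaying $\tilde q$ by $k$ steps changes this average by $O(\min\{k/N,1\})$ in $L^2$. Since $H,U\in\ell_1$,

$$\frac1N\sum_{t<N}\tilde z(t)-(\Phi_{Q_N}\xi)(0)\to0\quad\text{in }L^2 .$$

Hence the left side of (22), evaluated at $Q_N$, has upper limit at most $\pi\gamma^2/2<\beta^2$. This contradiction proves (21), which also forces $E\succ0$.

*Step 3: A static controller.* Realize $q=Qw$ with a state $\zeta$ that stores past disturbances. Denote successor states by $x^+,\zeta^+$. By (21) and the strict bounded real lemma [21], there are a positive definite quadratic form $\mathcal V$ and $\delta>0$ such that, for all $x,\zeta,w$,

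$$\mathcal V(x^+,\zeta^+)+z^TDz\le\mathcal V(x,\zeta)+w^TEw-\delta|x|^2 .$$

Let $\mathcal V_0(x)=\min_\zeta\mathcal V(x,\zeta)$. The minimizer is linear in $x$. Substituting it for $\zeta$ in the control law gives a static linear controller, which does not use $w$ when $Q(0)=0$. For this controller,

$$\mathcal V_0(x^+)+z^TDz\le\mathcal V_0(x)+w^TEw-\delta|x|^2 .$$

It is therefore stabilizing and satisfies the required $\mathcal H_\infty$ bound. □
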